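\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tracks}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cab}{\mathrm{cab}}
\newcommand{\tem}{\mathrm{tem}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{A note on the cost of dedicated cables in hierarchical hubbing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical hubbing routes uncertain traffic along a tree embedded in a network. Capacity can be reserved separately for each edge of the tree, as a ``cable'', or computed from the induced routing template. Olver~\cite{Olver} solved the cable formulation when the demands are those routable on a capacitated tree. He remarked that, for these demands, the Generalized VPN Conjecture would give the two formulations a common optimal solution.

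We show that this agreement needs no conjecture, and that it fails as badly as possible for slightly richer demands. For the demands routable on both of \emph{two} trees of depth two, the optimal cable solution can cost $\Omega(\log n)$ times as much as a template solution with a single hub, in a series-parallel network with $n$ vertices. The same holds for the capped hose model with unit hose capacities and caps in $\{0,1\}$. Both bounds are tight. The construction also shows that multi-embeddings into arbitrary trees of polynomial size can require path distortion $\Omega(\log n)$, which answers a question of Bartal and Mendel~\cite{BM}.
\end{abstract}

\section{Introduction}

\subsection{Robust network design}

In \emph{robust network design}~\cite{BK}, capacity must be bought before the traffic is known. An instance consists of a connected undirected network with $n$ vertices, a cost $c(e)\ge 0$ per unit of capacity on each edge, a set $W$ of terminals, and a compact convex \emph{universe} $\U\subset\Rplus^{\binom W2}$ of symmetric demand patterns.

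A solution fixes a \emph{template}, which is one path $P_{ij}$, not necessarily simple, for each pair of terminals. If $\ell(P,e)$ counts the traversals of $e$ by $P$, then the template needs capacity
\begin{equation}\label{eq:u}
u(e)=\max_{D\in\U}\sum_{\{i,j\}\subseteq W}D_{ij}\,\ell(P_{ij},e)
\end{equation}
on $e$. We write $\OPT$ for the minimum of $\sum_e c(e)u(e)$ over all templates.

\subsection{Two generalizations of the hose model}

The \emph{hose model} allows every pattern in which the total demand at each terminal $i$ is at most a given hose capacity $b_i$. Here it is optimal to send all traffic through one hub~\cite{GKKRY,GOS}.

We will be concerned with two ways of adding constraints to this model. The \emph{capped hose model} of Fr\'echette et al.~\cite{FSTW} imposes bounds $D_{ij}\le\Gamma_{ij}$ on individual pairs; see Bosman and Olver~\cite{BO} for some tractable cases. Olver and Shepherd~\cite{OS} instead take a tree $T$ with leaf set $W$ and nonnegative edge capacities $b$, and allow every pattern that can be routed in this tree. We denote the result by $\U(T^b)$ and call it a \emph{tree universe}. It records traffic limits for one hierarchy of groups of terminals. Limits for two hierarchies, say one geographical and one organizational, give an intersection $\U(T_1^{b_1})\cap\U(T_2^{b_2})$.

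\subsection{Hierarchical hubbing}

A \emph{hub tree} is a tree $F$ with leaf set $W$. An \emph{embedding} $\varphi$ of $F$ places its nodes at vertices of the network, with every terminal placed at itself. It also assigns to each edge $f$ a simple path $\varphi(f)$ between the images of its ends. Following $F$ from leaf to leaf then gives a template, known as a \emph{hierarchical hubbing}~\cite{OS,FSTW}.

There are two ways to provision it. Let $D(f)$ be the total demand in $D$ between terminals separated by the edge $f$ of $F$, and let $q(f)=\max_{D\in\U}D(f)$. For an edge $e$ of the network, put
\[
u_{\cab}(e)=\sum_{f:\,e\in\varphi(f)}q(f),
\qquad
u_{\tem}(e)=\max_{D\in\U}\sum_{f:\,e\in\varphi(f)}D(f).
\]
The \emph{cable formulation} pays for $u_\cab$, that is, for a dedicated cable of capacity $q(f)$ along each $\varphi(f)$. The \emph{template formulation} pays for $u_\tem$, which is \eqref{eq:u} for the induced template. Let $\OPT_\cab$ and $\OPT_\tem$ be the respective minimum costs over all hub trees and embeddings. Then
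\begin{equation}\label{eq:chain}
\OPT\;\le\;\OPT_\tem\;\le\;\OPT_\cab\;\le\;O(\log n)\cdot\OPT ,
\end{equation}
where the last inequality is recalled in Remark~\ref{rem:frt}.

Fr\'echette et al.\ use the cable formulation in their heuristic for the capped hose model. Olver~\cite{Olver} proved that for $\U(T^b)$, the tree $T$ itself is an optimal hub tree in this formulation, so that $\OPT_\cab$ can be computed in polynomial time. He also pointed out that the two formulations can differ, because overlapping cables need not be saturated by the same pattern. This raises the question of how much the cable formulation can lose.

The known lower bounds do not answer it. A ratio $\OPT_\cab/\OPT=\Omega(\log n)$ was obtained on expanders in~\cite{FSTW}, and on series-parallel networks it follows from the work of Gupta et al.~\cite{GNRS}. But in both cases the universe is a single pattern, so $u_\cab=u_\tem$ and the whole loss lies in the first inequality of~\eqref{eq:chain}. We will show that it can lie in the second. We are not aware of an earlier superconstant separation of $\OPT_\cab$ from $\OPT_\tem$, for any universe.

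\begin{remark}\label{rem:frt}
The upper bound in \eqref{eq:chain} comes from an argument attributed to A.~Gupta in~\cite{FSTW}. Let $u$ be the capacity allocation attaining $\OPT$. By~\cite{FRT,Gupta}, there is a weighted tree $Y$ on the vertex set of the network whose distances dominate those of the network, and for which $\sum_{e=vw}u(e)d_Y(v,w)=O(\log n)\cdot\OPT$. Turn $Y$ into a hub tree by attaching the terminals as leaves and pruning, and embed its edges along shortest paths. The cable for an edge of $Y$ needs at most the $u$-capacity of the corresponding cut of the network. So the total cost is at most the sum above.
\end{remark}

\section{The gap between the two formulations}

We call a graph \emph{series-parallel} if it has no $K_4$ minor. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\ge1$, and for each of the two classes of universes below, there is an instance on a series-parallel network with $n=2^{\Theta(k)}$ vertices and edge costs in $\{0,1\}$ such that
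\[
\OPT_\cab\;\ge\;\frac{k}{384}\,\OPT_\tem\;>\;0 .
\]
\begin{enumerate}[(i)]
\item Capped hose universes with unit hose capacities and caps in $\{0,1\}$.
\item Intersections of two tree universes, where both trees have depth two and capacities in $\{0,1\}$.
\end{enumerate}
The inequality holds even if the template solution is required to use a star as its hub tree.
\end{theorem}

Together with \eqref{eq:chain}, this shows that the worst-case gap is $\Theta(\log n)$ for both classes. For one tree universe there is no gap (Section~\ref{sec:vpn}), and $\OPT_\cab=O(\OPT)$~\cite{OS}. Neither property survives a second tree. The networks have treewidth two, and this is also best possible, since $\OPT_\cab=\OPT$ for every universe when the network is a tree.

\subsection{Preliminaries}

Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$. For a forest $K$, we write $|K|$ for its number of edges and $\kappa(K)$ for its number of components.

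Fix integers $k\ge1$ and $m\ge3$. Theorem~\ref{thm:main} uses only $m=3$; larger values are needed in Section~\ref{sec:multi}. We define graphs $H_j$, each with a bottom and a top \emph{pole}. The graph $H_0$ is a single edge. For $j\ge1$:
\begin{compactitem}
\item a \textbf{side} of level $j$ consists of two copies of $H_{j-1}$ in series;
\item a \textbf{diamond} of level $j$ consists of two such sides in parallel, numbered $0$ and $1$;
\item $H_j$ consists of $m$ such diamonds in series, numbered $1,\dots,m$ from the bottom.
\end{compactitem}
The poles of $H_j$ are at distance $L_j=(2m)^j$, and the poles of a side of level $j$ are at distance $L_j/m$. Put $H=H_k$ and $L=L_k$, so that $|E(H)|=2^kL$. Let $G$ be obtained by attaching a path of $L$ edges, the \emph{tail}, to the bottom pole of $H$. Let $h$ be the far end of the tail.

For $j\in[k]$, the copies of $H_j$ arising in the construction of $H$ are the \textbf{blocks} of level $j$. By the diamonds and sides of such a block we mean its $m$ diamonds and $2m$ sides of level $j$. A block, diamond or side is attached to the rest of $G$ only at its poles. Its other vertices are \emph{interior}.

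Call a vertex of $H$ \emph{odd} if it is at odd distance from the bottom pole, and let $O$ be the set of odd vertices. These are exactly the midpoints of the sides of level $1$, so $|O|=|E(H)|/2$. For each $j\in[k]$, an odd vertex $v$ is interior to exactly one block $B_j(v)$ of level $j$, and to exactly one diamond of that block. Let $d_j(v)$ be the number of this diamond. If $v$ is uniform in $O$, then $d_j(v)$ is uniform in $[m]$.

\begin{definition}
For $\sigma\in\{0,1\}^{[k]\times[m]}$, the \textbf{track} $P_\sigma$ is the path between the poles of $H$ that, in every block of level $j$ that it traverses, uses side $\sigma(j,d)$ of diamond $d$. The set of all $2^{km}$ tracks is denoted by $\tracks$.
\end{definition}

A track has $L$ edges, and it contains $L_j/2$ odd vertices of each block of level $j$ that it traverses. The track $P_\sigma$ contains the odd vertex $v$ if and only if the $k$ bits $\sigma(j,d_j(v))$ name the sides containing $v$. Hence every odd vertex, and every edge of $H$, lies on exactly $M=2^{k(m-1)}$ tracks, and
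\begin{equation}\label{eq:count}
M\,|E(H)|=|\tracks|\,L .
\end{equation}

\begin{definition}
A \textbf{tree over $G$} is a finite rooted tree $R$ together with a graph homomorphism $\pi:R\to G$ that sends the root to $h$. A node or edge of $R$ is said to \emph{lie over} its image.
\end{definition}

\subsection{Main theorem}

The instances will force a cable solution to pursue two goals at once. Its hub tree should be short overall, and so should contain few copies of a typical vertex. It should also contain, for each track, a short subforest that visits the odd vertices of that track. We first show that these goals conflict, and then build universes that charge for both.

\paragraph*{Trees over $G$}
A random path in a recursive diamond graph is hard to guess, and wrong guesses at different levels are paid for on different edges. This idea goes back to the lower bound of Imase and Waxman~\cite{IW} for online Steiner trees. In our setting the tree is built with knowledge of all the tracks, so a counting argument will take the place of the online restriction.

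\begin{theorem}\label{thm:key}
Let $R$ be a tree over $G$, let $X$ be a set of nodes of $R$ lying over odd vertices, and put $\lambda=|X|/|O|$. Suppose that for each track $P$ we are given a subforest $K_P$ of $R$ that contains, for every odd vertex $v$ of $P$, a node of $X$ lying over $v$. Then, for a uniformly random track $P$,
\[
\E\left[\frac{|K_P|}{L}+\kappa(K_P)\right]\;\ge\;\frac{k}{24}-\frac{\log\lambda}{m}.
\]
\end{theorem}

\begin{proof}
We read the path from a node of $X$ to the root as a list of predictions about a track.

Let $x\in X$ lie over $v$, and let $j\in[k]$. Follow the path from $x$ towards the root until it first reaches a node lying over a pole of $B_j(v)$. This must happen, because $h$ is outside the block. Call the resulting path $Q_j(x)$. All its nodes except the last lie over interior vertices of $B_j(v)$.

The image of $Q_j(x)$ is a walk from diamond $d_j(v)$ to a pole of the block. So it crosses at least
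\[
a_j(v)=\min\{d_j(v)-1,\;m-d_j(v)\}
\]
other diamonds of the block. For each of these, consider the walk's first visit to the far pole of the diamond, and its last preceding visit to the near pole. Between these visits the walk stays in one side. Thus $Q_j(x)$ has at least $L_j/m$ edges lying over that side. Choose exactly $a_j(v)$ of the crossed diamonds, and say that $x$ \emph{predicts} the side just found in each of them. These choices are made once, without reference to any track.

In total, $x$ makes $a(v)=\sum_j a_j(v)$ predictions. Since $m\ge3$,
\[
\sum_{d=1}^m\min\{d-1,m-d\}=\left\lfloor\frac{(m-1)^2}{4}\right\rfloor\ge\frac{m^2}{9},
\]
and so the average of $a(v)$ over $O$ is at least $km/9$.

For a track $P$ through $v$, an \emph{error} of $x$ is a predicted side that $P$ does not use. Let $\err(x,P)$ be the number of errors. For each track $P$ and each odd vertex $v$ on it, fix a node $x_{P,v}\in X$ of $K_P$ lying over $v$. The first lemma says that there are many errors, even though $x_{P,v}$ may depend on $P$.

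\begin{lemma}\label{lem:many}
If $P$ is a uniformly random track and $v$ is a uniformly random odd vertex of $P$, then
$\E[\err(x_{P,v},P)]\ge km/24-\log\lambda$.
\end{lemma}

\begin{proof}
Since each odd vertex lies on $M$ tracks, $v$ is uniform in $O$. Condition on $v$. Then $P=P_\sigma$ is uniform among the tracks through $v$, so the bits $\sigma(j,d)$ with $d\ne d_j(v)$ are independent and uniform. The predictions of a fixed $x\in X$ lying over $v$ concern $a(v)$ distinct bits of this kind. Hence
\[
\E\bigl[2^{-\err(x,P)}\mid v\bigr]=(3/4)^{a(v)} .
\]
Let $n_v\ge1$ be the number of nodes of $X$ lying over $v$. As $x_{P,v}$ is one of them, summing over these nodes gives
\[
\E\bigl[2^{-\err(x_{P,v},P)}\mid v\bigr]\le n_v\,(3/4)^{a(v)} .
\]
By Jensen's inequality, and since $\log(4/3)>3/8$,
\[
\E[\err(x_{P,v},P)\mid v]\;\ge\;\tfrac38\,a(v)-\log n_v .
\]
Now average over $v$. The average of $n_v$ is $\lambda$, so the average of $\log n_v$ is at most $\log\lambda$.
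\end{proof}

The second lemma charges the errors to $K_P$.

\begin{lemma}\label{lem:charge}
For every track $P$,
\[
\sum_{v\in O\cap V(P)}\err(x_{P,v},P)\;\le\;\frac m2\bigl(|K_P|+\kappa(K_P)\,L\bigr).
\]
\end{lemma}

\begin{proof}
Call a side \emph{stray} if it is a side of a block traversed by $P$, but is not used by $P$. The stray sides are pairwise edge-disjoint. This is clear for two sides of the same level. Moreover, a stray side of level less than $j$ lies in a block traversed by $P$, and hence inside a side of level $j$ that $P$ uses. So it shares no edge with a stray side of level $j$.

Call a stray side of level $j$ \emph{paid} if at least $L_j/m$ edges of $K_P$ lie over it. If $p_j$ is the number of paid sides of level $j$, then disjointness gives
\begin{equation}\label{eq:paid}
\sum_j p_j\,L_j/m\le|K_P| .
\end{equation}

Consider the pairs $(v,j)$ with $v\in O\cap V(P)$ and $j\in[k]$. To each pair we attribute the errors of $x_{P,v}$ at level $j$. There are two cases.
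\begin{enumerate}[(i)]
\item $Q_j(x_{P,v})$ is contained in $K_P$. Then each error attributed to $(v,j)$ is a paid side of $B_j(v)$. A given side of level $j$ can arise in this way for at most $L_j/2$ vertices $v$, namely the odd vertices of $P$ in its block. By \eqref{eq:paid}, these pairs account for at most $\sum_jp_jL_j/2\le\frac m2|K_P|$ errors.

\item $Q_j(x_{P,v})$ is not contained in $K_P$. Call the node of a component of $K_P$ that is closest to the root its \emph{top}. The path from $x_{P,v}$ to the root stays in $K_P$ until it reaches a top. This top must therefore be a node of $Q_j(x_{P,v})$ other than the last, and so it lies over an interior vertex of $B_j(v)$.

A vertex is interior to at most one block of each level. Hence each top arises for at most $\sum_jL_j/2\le L$ pairs $(v,j)$. Each pair has at most $a_j(v)\le m/2$ errors, so these pairs account for at most $\frac m2\kappa(K_P)L$ errors.\qedhere
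\end{enumerate}
\end{proof}

A track has $L/2$ odd vertices, so Lemma~\ref{lem:charge} gives
\[
\E[\err(x_{P,v},P)]\le m\cdot\E\bigl[|K_P|/L+\kappa(K_P)\bigr].
\]
The theorem now follows from Lemma~\ref{lem:many}.
\end{proof}

\paragraph*{The instances}
Take $m=3$, and give every edge of $G$ cost $1$. To \emph{place} a terminal at a vertex of $G$ means to attach it to that vertex by a new pendant edge of cost $0$. The network remains series-parallel.

We use $|\tracks|+M$ \emph{services}: one for each track $P$, and one for each $i\in[M]$. For every track $P$, odd vertex $v$ of $P$, and $i\in[M]$, place a terminal $(P,v,i)$ at $v$. This terminal is a \emph{client} of the two services $P$ and $i$. For each of its two services, a client has a \emph{port}, which is a terminal placed at $h$. The ports and the universe are defined as follows in the two parts of Theorem~\ref{thm:main}.

\begin{enumerate}[(i)]
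\item Each service has a single port, shared by all its clients. Every terminal has hose capacity $1$. The cap is $1$ between a client and each of its two ports, and $0$ for all other pairs.

\item Each client has two ports of its own, and $\U=\U(T_1^{b_1})\cap\U(T_2^{b_2})$.

The root of $T_1$ has one child for each client, joined to it by an edge of capacity $0$. The children of this node are the client and its two ports, joined to it by edges of capacity $1$.

The root of $T_2$ has all the clients as children. It has one further child for each service, whose children are the ports for that service. All edges of $T_2$ have capacity $1$.
\end{enumerate}

There are $8^k\cdot(6^k/2)\cdot4^k=192^k/2$ clients, so $n=2^{\Theta(k)}$. From now on we treat both instances together, using only two properties.

\begin{enumerate}[(A)]
\item In every $D\in\U$, a client has positive demand only to its own ports. For each service, the total demand between its clients and their ports for that service is at most $1$.
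\item Take any set of services, and choose one client of each. For each chosen service, put demand $1/2$ between the chosen client and its port for that service. The resulting pattern belongs to $\U$.
\end{enumerate}

In instance (i), property (A) follows from the caps and the hose capacities of the ports. In instance (ii), it follows from the zero-capacity edges of $T_1$ and the edges joining the service nodes to the root of $T_2$. For (B), note that a client has only two services, so it has total demand at most $1$ in the pattern. Each port and each service carries at most $1/2$, and no zero cap or zero-capacity edge is used.

\paragraph*{A template solution}
Use a star as the hub tree, with its centre at $h$. Embed the edge of the client $(P,v,i)$ along $P$ from $v$ to the bottom pole of $H$, and then along the tail. The edges of the ports are embedded on their zero-cost pendant edges.

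By (A), the only demands that use edges of $G$ are those between clients and their ports, and each uses any edge at most once. A demand that uses an edge $e$ of $H$ belongs either to one of the $M$ tracks through $e$ or to one of the $M$ services in $[M]$. So $u_\tem(e)\le2M$, again by (A). On a tail edge, $u_\tem$ is at most the total number of services, which is at most $2|\tracks|$. By \eqref{eq:count}, this solution shows that
\begin{equation}\label{eq:upper}
\OPT_\tem\;\le\;2M|E(H)|+2|\tracks|L\;=\;4|\tracks|L .
\end{equation}
Also $\OPT_\tem>0$, since by (B) some positive demand has to cross the tail.

\paragraph*{Cable solutions}
Now let $F$ be any hub tree and $\varphi$ any embedding of it. Subdivide each edge $f$ of $F$ so that it has one edge for each edge of $G$ on $\varphi(f)$, and contract $f$ if there are none. This gives a tree $R$ with a homomorphism to $G$. Each terminal has a \emph{position} in $R$, which lies over the vertex where it was placed. Rooting $R$ at the position of a port makes it a tree over $G$. Each edge of $R$ inherits the capacity $q(f)$ of the edge it came from. The cost $Z$ of the cable solution is the sum of these capacities over $E(R)$.

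For a service $s$, let $K_s$ be the union, over all clients of $s$, of the path in $R$ from the client to its port for $s$. Suppose that an edge of $R$ lies in $K_s$ for $r$ different services. For each of them, choose a client that the edge separates from its port for that service. By (B), the edge has capacity at least $r/2$. Summing over the edges,
\begin{equation}\label{eq:split}
2Z\;\ge\;\sum_{i\in[M]}|K_i|+\sum_{P\in\tracks}|K_P| .
\end{equation}

Choose $i^*\in[M]$ minimizing $|K_{i^*}|$. Let $X$ be the set of positions of the clients of $i^*$, and let $\lambda=|X|/|O|$. Every component of $K_{i^*}$ contains a node lying over $h$, which is not in $X$. Hence $|K_{i^*}|\ge|X|$, and by \eqref{eq:count},
\begin{equation}\label{eq:first}
\sum_{i\in[M]}|K_i|\;\ge\;M\lambda|O|\;=\;\frac\lambda2\,|\tracks|L .
\end{equation}

For each odd vertex $v$ of a track $P$, the position of $(P,v,i^*)$ belongs to both $X$ and $K_P$. So Theorem~\ref{thm:key} applies. Every component of $K_P$ contains a path from a client to a port, and hence has at least $L$ edges. Thus $\kappa(K_P)\le|K_P|/L$, and the theorem yields
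\begin{equation}\label{eq:second}
\sum_{P\in\tracks}|K_P|\;\ge\;\Bigl(\frac k{48}-\frac{\log\lambda}{6}\Bigr)|\tracks|L .
\end{equation}
Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}, and using $\log\lambda\le\lambda$, we obtain $Z\ge k|\tracks|L/96$. Comparing with \eqref{eq:upper} proves Theorem~\ref{thm:main}.\qed

\section{Connection to the Generalized VPN Conjecture}\label{sec:vpn}

The Generalized VPN Conjecture of~\cite{OS} is equivalent, by~\cite{Olver}, to the statement that $\OPT=\OPT_\cab$ for every tree universe. Olver remarked that it would imply that the two formulations have a common optimal solution for such universes. We do not address the conjecture, but this consequence holds without it, and in a stronger form.

\begin{theorem}\label{thm:one}
If $\U=\U(T^b)$ is a tree universe, then $u_\cab=u_\tem$ for every hub tree $F$ and every embedding of $F$.
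\end{theorem}

What is needed is one pattern that saturates all the cables at once. Its existence is a special case of the multiflow locking theorem of Karzanov and Lomonosov (see~\cite{FKS}), so only the application is new. We include a short proof by standard duality arguments.

\begin{proof}
Regard $F$ as a continuous tree whose edges are segments of length $1$, and let $\rho$ be its metric. Then $\sum_fD(f)=\sum_{\{i,j\}}\rho(i,j)D_{ij}$. Let $D^*\in\U(T^b)$ maximize this quantity. By linear programming duality, there are edge lengths $y\ge0$ on $T$ whose path distances satisfy $d_y(i,j)\ge\rho(i,j)$ for all $i,j\in W$, and for which
\[
\sum_{g\in E(T)}b(g)y(g)=\sum_{f\in E(F)}D^*(f).
\]

We extend the identity on $W$ to a map $\psi$ from $V(T)$ into $F$ with $\rho(\psi(v),\psi(w))\le d_y(v,w)$ for all $v,w$, one node at a time. To add a node $w$, consider the closed balls of radius $d_y(v,w)$ around $\psi(v)$, for the nodes $v$ already mapped. By the triangle inequality, these balls intersect pairwise. They are subtrees of $F$, so they have a common point, which we take as $\psi(w)$.

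Let $p$ be an interior point of an edge $f$ of $F$, not in the image of $\psi$. The nodes of $T$ mapped to one side of $p$ form a cut of $T$ that splits the terminals as $f$ does. This cut has capacity at least $q(f)$. An edge $vw$ of $T$ crosses it precisely when $p$ lies between $\psi(v)$ and $\psi(w)$. Integrating over $p$ gives
\[
\sum_fq(f)\;\le\;\sum_{vw\in E(T)}b(vw)\,\rho(\psi(v),\psi(w))\;\le\;\sum_gb(g)y(g)\;=\;\sum_fD^*(f).
\]
Since $D^*(f)\le q(f)$ for each $f$, equality holds for each $f$. So $D^*$ attains the load $u_\cab(e)$ on every edge $e$ of the network.
\end{proof}

Combined with the main theorem of~\cite{Olver}, this shows that the template formulation is also solvable in polynomial time for tree universes, with $T$ as an optimal hub tree.

\begin{remark}
It matters that the two tree universes in Theorem~\ref{thm:main} are intersected. For their Minkowski sum, adding the two saturating patterns shows that $u_\cab=u_\tem$. For the convex hull of their union, taking the better of the two patterns on each edge shows that $u_\cab\le2u_\tem$.
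\end{remark}

\section{Connection to multi-embeddings}\label{sec:multi}

Bartal and Mendel~\cite{BM} introduced embeddings in which a point may have several images. A (non-contractive) \emph{multi-embedding} of a metric space $(V,d)$ into a weighted tree $Y$ consists of a set $S$ of nodes of $Y$, the \emph{representatives}, and a surjection $\mu:S\to V$ such that $d_Y(x,y)\ge d(\mu(x),\mu(y))$ for all $x,y\in S$. It has \emph{path distortion} at most $\alpha$ if every sequence $v_1,\dots,v_r$ in $V$ has representatives $x_1,\dots,x_r$, with $\mu(x_t)=v_t$, such that
\[
\sum_td_Y(x_t,x_{t+1})\le\alpha\sum_td(v_t,v_{t+1}).
\]

They observed that every $n$-point metric admits path distortion $O(\log n)$ with $O(n^2\log n)$ representatives, and they proved a matching lower bound when the target is an ultrametric. For arbitrary trees of polynomial size they left the worst case open~\cite[Section~5]{BM}, having shown that bounded-degree expanders admit constant path distortion. The later lower bounds of Filtser and Le~\cite{FL} concern clan embeddings, where distortion is measured differently and $n^2$ representatives suffice for distortion $1$.

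Theorem~\ref{thm:key} shows that the worst case is $\Theta(\log n)$ when $n^C$ representatives are allowed, for any fixed $C\ge3$.

\begin{theorem}\label{thm:multi}
For every integer $C\ge1$, there are arbitrarily large $n$ and unweighted series-parallel graphs with $n$ vertices for which every multi-embedding into a tree with at most $n^C$ representatives has path distortion $\Omega(\log n/\log(2C))$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Use the graph $G$ with $m=1000C^2$ and $k$ large. It has $n\le(8m)^k$ vertices, and $C\log(8m)/m\le1/48$. Consider a multi-embedding of $G$ with $|S|\le n^C$ and path distortion at most $\alpha$.

By a theorem of Gupta~\cite{Gupta}, for any set $S$ of nodes of a weighted tree $Y$, there is a weighted tree $Y'$ with node set exactly $S$ such that $d_Y\le d_{Y'}\le8d_Y$ on $S$. Replace each edge $xy$ of $Y'$ by a copy of a shortest path in $G$ from $\mu(x)$ to $\mu(y)$, contracting the edge if $\mu(x)=\mu(y)$. No distance increases, because the multi-embedding is non-contractive. Rooting the result at a representative of $h$ gives a tree $R$ over $G$, in which distances between representatives are at most $8$ times those in $Y$.

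Let $X$ consist of the nodes of $R$ that come from representatives of odd vertices. Then $\lambda=|X|/|O|\le n^C$, so $(\log\lambda)/m\le k/48$. Applying the definition of path distortion to the vertex sequence of a track $P$ gives a connected subtree $K_P$ of $R$ with $|K_P|\le8\alpha L$ that contains a representative of each vertex of $P$. By Theorem~\ref{thm:key},
\[
8\alpha+1\;\ge\;\frac k{24}-\frac k{48}\;\ge\;\frac{\log n}{48\log(8m)} .
\]
Since $\alpha\ge1$ and $\log(8m)=O(\log(2C))$, the result follows.
\end{proof}

\end{document}
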